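\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\Prob}{\mathop{\rm P}\nolimits}
\newcommand{\MISE}{\mathop{\rm MISE}\nolimits}
\newcommand{\eff}{\mathop{\rm eff}\nolimits}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\sect}[1]{\vskip 0.8cm\noindent{\bf #1}\par\nobreak\vskip 0.4cm}
\begin{document}

\begin{center}
{\LARGE\bf A Critical Dimension for Density Estimation\\[4pt] with the Sinc Kernel}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We compare the sinc density estimator in ${\mathbb R}^d$ with estimators based on non-negative kernels, assuming only that the density is square integrable. Both estimators are tuned optimally, and efficiency is the upper limit of the ratio of the sample sizes that give the same mean integrated squared error. The infimum, over all densities, of the efficiency of the spherical sinc estimator relative to the normal kernel is shown to be exactly $\Gamma(1+d/2)(e^\gamma/4)^{d/2}$, where $\gamma$ is Euler's constant. It exceeds one if and only if $d\ge9$. For $d\ge10$, the sinc estimator with the best cut-off set has efficiency greater than one at every density even relative to the best of all non-negative kernels, and this fails for $d\le8$. The upper limit cannot in general be replaced by a lower limit. Under a regular variation condition, however, the sinc estimator is the better one in these dimensions at all large sample sizes. For the comparison with the normal kernel we also give the exact bounds under smoothness assumptions and for derivatives, and a data-driven cut-off which keeps the efficiency above one for $d\ge9$.
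\end{abstract}

\noindent{\em Key words}: Sinc kernel, Multivariate density estimation, Mean integrated squared error, Relative efficiency, Hodges--Lehmann bound, Critical dimension, Hausdorff--Young inequality

\sect{Contents}

\noindent 1. Introduction\\
2. The MISE of the estimators\\
3. Comparison of the MISE for finite samples\\
4. A lower bound for the asymptotic efficiency\\
5. Comparison of the sinc estimator with the normal kernel estimator\\
6. Comparison of the sinc estimator with all conventional estimators\\
7. Sample sizes for which the sinc estimator is better\\
8. Bandwidth selection\\
9. Estimation of derivatives

\sect{1. Introduction}

Suppose that $X_1,\dots,X_n$ are independent observations from a square integrable density $f$ on ${\mathbb R}^d$. A kernel estimator of $f$ has the form
$$f_n(x;K)=\frac1n\sum_{j=1}^nK(x-X_j),\eqno(1.1)$$
where the bandwidth is included in $K$. In the terminology of Glad, Hjort and Ushakov (2007), $K$ is {\it conventional} if it is a probability density. The {\it sinc kernel} with cut-off set $\Omega$ is
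$$K_\Omega(x)=\frac1{(2\pi)^d}\int_\Omega e^{-it\cdot x}dt,\eqno(1.2)$$
where $\Omega=-\Omega$ has finite measure. For $d=1$ and $\Omega=[-1/h,1/h]$ it equals $\sin(x/h)/(\pi x)$. Negative values of an estimate can be removed without increasing its integrated squared error, see Glad et al.\ (2003).

Which of the two kinds of kernel has the smaller mean integrated squared error (MISE)? Watson and Leadbetter (1963) and Davis (1975, 1977) studied optimal kernels and the sinc kernel when the characteristic function decays at a prescribed rate, and Chac\'on et al.\ (2007) treated the band-limited case. The exact calculations of Marron and Wand (1992) indicate that kernels of high order may need large samples to be useful. Glad et al.\ (2007) argued that the advantage of the sinc estimator is confined neither to very large samples nor to very smooth densities. They gave finite sample examples, and a theorem stating that for $d=1$ its MISE is of smaller order as soon as the characteristic function is $o(|t|^{-5/2})$. For a related band-limited estimator, Agarwal and Agarwal (2026) observed numerically that a band limit can pay in high dimension even when the density has edges.

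These comparisons concern particular densities or particular rates of decay. In the theory of rank tests, the corresponding question was settled by Hodges and Lehmann (1956) and Chernoff and Savage (1958), who found the smallest relative efficiency over all distributions. The purpose of this paper is to do the same for the sinc estimator. The nearest statement known to us that needs no smoothness is the bound of Dhillon et al.\ (2013) in regression, by which a spectral cut-off loses at most a factor of four to ridge regression. A bound of that kind cannot show that the cut-off is better. Estimators that select a whole monotone filter from the data, such as that of Dalelane (2005), can imitate the normal kernel, but they are not sinc estimators.

We consider three settings, each consisting of a class of conventional kernels and a class of cut-off sets:

(A) the normal kernels $N(0,h^2I)$, $h>0$, and the balls centred at the origin;

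(B) all centred normal kernels (full bandwidth matrices), and the centred ellipsoids;

(C) all square integrable conventional kernels, and all symmetric sets of finite measure.

\noindent In each setting, $M(n)$ denotes the infimum of the MISE over the conventional kernels and $S(n)$ its infimum over the sinc kernels, for sample size $n$. Thus the tuning of both estimators may depend on $f$ and $n$. In (C) this includes the whole shape of the kernel. Put
$$m(n)=\min\{m:S(m)\le M(n)\},\qquad \eff(f)=\limsup_{n\to\infty}\frac n{m(n)}.\eqno(1.3)$$
When the limit exists, $\eff(f)$ is the usual asymptotic relative efficiency, and values above one favour the sinc estimator. Our two main results are
$$\inf_f\eff(f)=\Gamma(1+d/2)\left(\frac{e^\gamma}4\right)^{d/2}\quad\hbox{in (A) and (B),}\eqno(1.4)$$
a number which exceeds one exactly when $d\ge9$, and
$$\inf_f\eff(f)>1\quad\hbox{in (C), for all }d\ge10.\eqno(1.5)$$
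The infima are over all square integrable densities, however rough. In particular, for $d\ge10$ there is no density at which some sequence of conventional kernels is as accurate as the best sinc kernel for all large $n$. For $d\le8$ such densities exist. We do not decide the case $d=9$ of setting (C).

Section 2 collects the formulae for the MISE. In Section 3 we show that the MISE of a conventional estimator is, up to a term of order $1/n$, at least the mean MISE of the sinc estimator at a random sample size whose law does not depend on $f$. Section 4 turns this into a bound for the efficiency. In Section 5 we prove (1.4) and its analogue for densities with $s<2$ derivatives. In Section 6 we prove (1.5) and find the growth of the infimum with $d$. Section 7 shows that the upper limit in (1.3) is needed, and that the sinc estimator is nevertheless better on average over $n$. A data-driven cut-off for setting (A) is studied in Section 8. Section 9 deals with derivatives, where the same phenomenon appears already for $d=1$.

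\sect{2. The MISE of the estimators}

Let $\lambda$ be Lebesgue measure on the frequency space divided by $(2\pi)^d$. Denote the characteristic function of $f$ by $\varphi$, the empirical characteristic function by $\varphi_n$, and the Fourier transform of $K$ by $\psi(t)=\int e^{it\cdot x}K(x)dx$. We write
$$a(t)=|\varphi(t)|^2,\qquad R(g)=\int g^2(x)dx,\qquad R=R(f)=\int a\,d\lambda,\qquad B(\Omega)=\int_{\Omega^c}a\,d\lambda .$$
For $s\ge0$, $H^s$ is the set of square integrable densities with $\int|t|^{2s}a\,d\lambda<\infty$. Thus $H^0$ consists of all square integrable densities.

The following formula is classical (Watson and Leadbetter, 1963). It follows from the Parseval identity, $\E\varphi_n=\varphi$ and $\E|\varphi_n-\varphi|^2=(1-a)/n$.

{\bf Lemma 2.1.} {\it For a square integrable kernel $K$,
$$\MISE(f_n(x;K))=\int|1-\psi|^2a\,d\lambda+\frac1n\int|\psi|^2(1-a)\,d\lambda.\eqno(2.1)$$}

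For the sinc kernel, $\psi$ is the indicator of $\Omega$. So the best of all cut-off sets is $\{t:a(t)>1/(n+1)\}$, the multivariate form of equation (6.1) of Glad et al.\ (2007). Since $0<a(t)<1$ for small $t\ne0$, both $M(n)$ and $S(n)$ are positive.

For real $x>0$ define
$$G(x)=\inf_\Omega\left\{B(\Omega)+\frac{\lambda(\Omega)}x\right\},\eqno(2.2)$$
where $\Omega$ runs over the cut-off sets of the setting under consideration.

{\bf Lemma 2.2.} {\it The function $G$ is continuous, non-increasing and at most $R$, the function $xG(x)$ is non-decreasing, and
$$G(n)-R/n\le S(n)\le G(n).\eqno(2.3)$$
If $f\in H^s$, then $G(x)=o(x^{-2s/(2s+d)})$ as $x\to\infty$.}

{\bf Proof.} Both monotonicity properties are visible in (2.2), and together they imply continuity. Small balls give $G\le R$, and (2.3) follows from (2.1). For the last assertion take the ball of radius $T=\varepsilon x^{1/(2s+d)}$. Then $B(\Omega)\le T^{-2s}\int_{|t|>T}|t|^{2s}a\,d\lambda=o(T^{-2s})$, while $\lambda(\Omega)/x$ is a constant multiple of $\varepsilon^dx^{-2s/(2s+d)}$. Let $x\to\infty$ and then $\varepsilon\to0$. \done

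In particular $S(n)\to0$, so $m(n)$ is well defined.

\sect{3. Comparison of the MISE for finite samples}

For a conventional kernel $K$ and $0<u<1$, let
$$\Omega_u=\{t:|\psi(t)|>u\}.$$
In each of the three settings, the sets $\Omega_u$ of an admitted kernel are admitted cut-off sets.

From now on, $\tau$ is a random variable with density $2(1-u)$ on $(0,1)$, and $L=\log(1/\tau)$. We call a positive random variable $Z=Z(\tau)$ with $\E|\log Z|<\infty$ a {\it comparison factor} for a setting if
$$\E\frac{\lambda(\Omega_\tau)}{Z}\le R(K)\quad\hbox{for every conventional kernel $K$ of the setting.}\eqno(3.1)$$
This condition involves neither $f$ nor $n$.

{\bf Theorem 3.1.} {\it Let $Z$ be a comparison factor. Then, for every square integrable density and every $n$,
$$M(n)\ge\E G(nZ)-\frac Rn.\eqno(3.2)$$}

{\bf Proof.} For each $t$,
$$\Prob(t\notin\Omega_\tau)=\Prob(\tau\ge|\psi(t)|)=(1-|\psi(t)|)^2\le|1-\psi(t)|^2.$$
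Hence the first term in (2.1) is at least $\E B(\Omega_\tau)$. Since $|\psi|\le1$, the second is at least $(R(K)-R)/n$. By (3.1),
$$\MISE(f_n(x;K))+\frac Rn\ge\E\left[B(\Omega_\tau)+\frac{\lambda(\Omega_\tau)}{nZ}\right]\ge\E G(nZ).$$
It remains to take the infimum over $K$. \done

To control the sets $\Omega_u$ for an arbitrary conventional kernel we use the sharp Hausdorff--Young inequality of Beckner (1975): if $2\le b<\infty$ and $1/p+1/b=1$, then
$$\left(\int|\psi|^bd\lambda\right)^{1/b}\le\left(p^{1/p}b^{-1/b}\right)^{d/2}\|K\|_p .$$
Combining an inequality of this kind with interpolation is a known device, see for example Bobkov and Chistyakov (2015).

{\bf Lemma 3.1.} {\it For every square integrable conventional kernel and every $b\ge2$,
$$\int|\psi|^bd\lambda\le A_b^{d/2}R(K),\qquad\hbox{where}\quad A_b=\frac{b^{b-2}}{(b-1)^{b-1}}\le\frac e{b+1/2}.\eqno(3.3)$$
Consequently $\lambda(\Omega_u)\le u^{-b}A_b^{d/2}R(K)$.}

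{\bf Proof.} By H\"older's inequality, $\|K\|_p\le\|K\|_1^{1-2/b}\|K\|_2^{2/b}=R(K)^{1/b}$. Insert this in Beckner's inequality and raise both sides to the power $b$. The bound for $A_b$ follows from
$$\log(bA_b)=1-\sum_{j\ge1}\frac1{j(j+1)b^j}\le1-\log\Big(1+\frac1{2b}\Big).$$
The last assertion is Markov's inequality. \done

We also need the familiar limit on the rate of conventional estimators, in a form which lets the kernel vary with $n$.

{\bf Corollary.} {\it In each setting and for every square integrable density,
$$\liminf_{n\to\infty}n^{4/(d+4)}M(n)>0.\eqno(3.4)$$}

{\bf Proof.} Let $0<\delta\le1/2$. Lemma 3.1 with $b=1/\delta$ gives
$$\lambda(\Omega_{1-\delta})\le C\delta^{d/2}R(K),\eqno(3.5)$$
where $C=4e^{d/2}$. If $\lambda(\Omega_{1-\delta})\le R/2$, then $B(\Omega_{1-\delta})\ge R/2$, and the first term of (2.1) is at least $\delta^2R/2$. Otherwise $R(K)\ge R\delta^{-d/2}/(2C)$, and the second term is at least $R\delta^{-d/2}/(2Cn)-R/n$. Take $\delta=n^{-2/(d+4)}/2$. \done

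\sect{4. A lower bound for the asymptotic efficiency}

If $G$ were a power function, the right hand side of (3.2) could be computed. For a general density $G$ may be very irregular, and we use a minimum principle instead. The argument is related to the method of P\'olya peaks, see Drasin and Shea (1972).

For a positive random variable $Y$ with $\E|\log Y|<\infty$, put
$$\Lambda_\beta(Y)=(\E Y^{-\beta})^{1/\beta}\quad(\beta>0),\qquad\Lambda_0(Y)=\exp(-\E\log Y).$$
By Jensen's inequality, $\Lambda_\beta(Y)$ is non-decreasing in $\beta$.

{\bf Lemma 4.1.} {\it Let $0\le\beta<\theta$ and $\Lambda_\beta(Y)>1$. Let $G\ge0$ be bounded, continuous and non-increasing on $(0,\infty)$, with $G(x)=o(x^{-\beta})$ as $x\to\infty$. If, for some $C>0$,
$$\E G(xY)\le G(x)+Cx^{-\theta}\quad\hbox{for all }x\ge x_0,\eqno(4.1)$$
then $G(x)=O(x^{-\theta})$.}

{\bf Proof.} Replacing $Y$ by $\max(Y,\varepsilon)$ preserves (4.1), and it preserves $\Lambda_\beta(Y)>1$ if $\varepsilon$ is small. So we may suppose that $Y\ge\varepsilon$, where $0<\varepsilon<1$. Then $1<\E Y^{-\theta}<\infty$. Put $C_1=C/(\E Y^{-\theta}-1)$ and $F(x)=G(x)-C_1x^{-\theta}$. By (4.1),
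$$\E F(xY)\le F(x),\qquad x\ge x_0.$$

Suppose that $G(x)$ is not $O(x^{-\theta})$. Then there is $x_1\ge x_0$ with $\delta=G(x_1)-C_1(\varepsilon x_1)^{-\theta}>0$, and $F\ge\delta$ on $[\varepsilon x_1,x_1]$. Note that a function $H$ satisfying
$$\E H(xY)<H(x)\quad\hbox{for all }x>x_1\eqno(4.2)$$
cannot attain its minimum over $[\varepsilon x_1,\infty)$ at a point $x>x_1$, because $xY\ge\varepsilon x_1$ for such $x$.

Let $\beta>0$. The function $H(x)=F(x)-\delta(\varepsilon x_1/x)^\beta$ satisfies (4.2), since $\E Y^{-\beta}>1$. It is continuous, is non-negative on $[\varepsilon x_1,x_1]$ and tends to zero at infinity. Hence it is non-negative on $[\varepsilon x_1,\infty)$. This contradicts $G(x)=o(x^{-\beta})$.

Let $\beta=0$. For $\eta>0$, the function $H(x)=F(x)+\eta\log(x/(\varepsilon x_1))$ satisfies (4.2), since $\E\log Y<0$. It tends to infinity, so its minimum is attained on $[\varepsilon x_1,x_1]$ and is at least $\delta$. Letting $\eta\to0$ we get $G\ge F\ge\delta$ on $[\varepsilon x_1,\infty)$. This contradicts $G(x)\to0$. \done

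The next theorem is stated in a form that also covers the data-driven estimator of Section 8.

{\bf Theorem 4.1.} {\it Let $f\in H^s$, where $0\le s<2$, let $\beta=2s/(2s+d)$, and let $Z$ be a comparison factor. Then
$$\eff(f)\ge\Lambda_\beta(Z).\eqno(4.3)$$
More generally, suppose that a sequence $\tilde S(m)$ satisfies
$$\tilde S(m)\le G(m/q)+O(m^{-\theta}),\qquad\hbox{where}\quad q\ge1,\quad \frac4{d+4}<\theta\le1,$$
and put $\tilde m(n)=\min\{m:\tilde S(m)\le M(n)\}$. Then $\limsup n/\tilde m(n)\ge\Lambda_\beta(Z)/q$.}

{\bf Proof.} By (2.3), the first assertion is the case $q=\theta=1$ of the second. Suppose that
$$\limsup_{n\to\infty} n/\tilde m(n)<c<\Lambda_\beta(Z)/q.$$
For large $x$, put $n=\lfloor cqx\rfloor$ and $m=\lceil qx\rceil$. Then $m<\tilde m(n)$, and therefore
$$M(n)<\tilde S(m)\le G(x)+O(x^{-\theta}).\eqno(4.4)$$
Put $Y=cqZ$, so that $\Lambda_\beta(Y)>1$. Theorem 3.1 gives
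$$\E G(xY)\le\E G(nZ)\le M(n)+R/n\le G(x)+O(x^{-\theta}).$$
Since $\beta<4/(d+4)<\theta$, Lemmas 2.2 and 4.1 show that $G(x)=O(x^{-\theta})$. Now (4.4) contradicts (3.4). \done

\sect{5. Comparison of the sinc estimator with the normal kernel estimator}

For $0\le s<2$ define
$$\Lambda(d,s)=\Gamma(1+d/2)\,c(s)^{d/2},\qquad c(s)=\left[\Gamma(1-s)(2^{1-s}-1)\right]^{1/s},\eqno(5.1)$$
where, by continuity, $c(0)=e^\gamma/4$ and $c(1)=\log2$.

{\bf Theorem 5.1.} {\it In settings (A) and (B), for every $d\ge1$ and $0\le s<2$,
$$\inf_{f\in H^s}\eff(f)=\Lambda(d,s).$$}

{\bf Proof.} {\it Lower bound.} For the standard normal kernel, $\Omega_\tau$ is the ball of radius $\sqrt{2L}$ and $R(K)=(4\pi)^{-d/2}$. Therefore
$$\frac{\lambda(\Omega_\tau)}{R(K)}=z,\qquad\hbox{where}\quad z=\frac{(2L)^{d/2}}{\Gamma(1+d/2)}.\eqno(5.2)$$
The ratio is unchanged by a linear change of variables, so (5.2) holds for every centred normal kernel. The density of $L$ is $2(e^{-y}-e^{-2y})$, $y>0$, and hence $\E(2L)^{-s}=c(s)^s$ for $0<s<2$. With $\kappa=2s/d$ this gives
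$$\Lambda_\kappa(z)=\Lambda(d,s),\eqno(5.3)$$
and the case $s=0$ follows by passing to the limit. Put $Z=z^{1+\kappa}\E z^{-\kappa}$. Then $\E(z/Z)=1$, so $Z$ is a comparison factor. For $\beta=\kappa/(1+\kappa)=2s/(2s+d)$ we have $\Lambda_\beta(Z)=\Lambda_\kappa(z)$. Theorem 4.1 now yields $\eff(f)\ge\Lambda(d,s)$ for all $f\in H^s$.

{\it Upper bound.} For $s<\sigma<2$, let $f_\sigma$ be the density with characteristic function
$$\varphi(t)=(1+|t|^2)^{-(d+2\sigma)/4}.\eqno(5.4)$$
It is a gamma mixture of normal densities, and it belongs to $H^s$. Now let $\kappa=2\sigma/d$ and $\beta=\kappa/(1+\kappa)$. We have $a(t)\le a_0(t)=|t|^{-d-2\sigma}$. The integral of $a_0$ outside the centred ball of $\lambda$-measure $v$ equals $C_0v^{-\kappa}$ for a constant $C_0$. Consequently
$$\int\min(a_0,1/x)\,d\lambda=\min_{v>0}\left(C_0v^{-\kappa}+\frac vx\right)=gx^{-\beta}\eqno(5.5)$$
for a constant $g>0$. Since $a$ decreases with $|t|$, the best cut-off sets are balls, and $G(x)=\int\min(a,1/x)d\lambda$ in all three settings. The substitution $t=x^{1/(d+2\sigma)}t'$ and dominated convergence give $G(x)\sim gx^{-\beta}$. By (2.3),
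$$S(m)\sim gm^{-\beta}.\eqno(5.6)$$

For $K=N(0,h^2I)$ we have $\Prob(t\notin\Omega_\tau)=(1-\psi(t))^2$. Thus (2.1) and (5.2) give
$$\MISE(f_n(x;K))\le\int(1-\psi)^2a_0\,d\lambda+\frac{R(K)}n=C_0R(K)^{-\kappa}\E z^{-\kappa}+\frac{R(K)}n.\eqno(5.7)$$
Put $v=R(K)/\Lambda(d,\sigma)$ and minimize over $h$. By (5.3) and (5.5),
$$M(n)\le g\left(\frac n{\Lambda(d,\sigma)}\right)^{-\beta}\eqno(5.8)$$
in all three settings. Since $S$ is positive, $m(n)\to\infty$, and (5.6) and (5.8) give $\eff(f_\sigma)\le\Lambda(d,\sigma)$. Let $\sigma\downarrow s$. \done

Table 1 gives some values of $\Lambda(d,s)$.

\medskip
\centerline{Table 1}
\begin{center}
\begin{tabular}{|c|cccccccccc|}
\hline
$d$&1&2&3&4&5&6&7&8&9&10\\
\hline
$s=0$&0.59&0.45&0.39&0.40&0.44&0.53&0.69&0.94&1.37&2.10\\
$s=1/2$&0.65&0.54&0.53&0.58&0.71&0.94&1.34&2.03&3.24&5.46\\
$s=1$&0.74&0.69&0.77&0.96&1.33&2.00&3.23&5.54&10.1&19.2\\
$s=3/2$&0.90&1.03&1.38&2.10&3.54&6.47&12.7&26.5&58.6&136\\
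\hline
\end{tabular}
\end{center}

{\bf Corollary.} {\it If $d\ge9$, then in settings (A) and (B) every square integrable density has $\eff(f)>1.37$. If $d\le8$, there is a square integrable density at which the normal kernel with the best scalar bandwidth has a smaller MISE than every sinc estimator, for all large $n$.}

{\bf Proof.} We have $\Lambda(9,0)=1.372\ldots$ and $\Lambda(10,0)=2.100\ldots$, and $\Lambda(d+2,0)/\Lambda(d,0)=(1+d/2)e^\gamma/4>1$ for $d\ge3$. This gives the first assertion. For $d\le8$, choose $\sigma>0$ with $\Lambda(d,\sigma)<1$ and use (5.6) and (5.8). \done

Thus the critical dimension is nine without any smoothness, and five for densities with one square integrable derivative. The function $c(s)$ increases, and it tends to infinity as $s\to2$. For $d=1$ the value $s=2$ corresponds to the decay $|t|^{-5/2}$ in Theorem 4.1 of Glad et al.\ (2007). The bound $\Lambda(1,s)$ passes one earlier, at $s\approx1.67$.

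\sect{6. Comparison of the sinc estimator with all conventional estimators}

In this section we work in setting (C). The competing kernel need not be symmetric, smooth or unimodal, and its shape may be chosen anew for each $f$ and $n$. Write $\Lambda^*(d)$ for the infimum of $\eff(f)$ over all square integrable densities. By (5.6) and (5.8), $\Lambda^*(d)\le\Lambda(d,0)$, which is less than one for $d\le8$.

{\bf Theorem 6.1.} {\it Let $d\ge10$. Then setting (C) has a comparison factor $Z$ with $\Lambda_0(Z)>1.002$. Consequently $\Lambda^*(d)>1.002$.}

{\bf Proof.} We use the inequalities (3.3) for many values of $b$ together. Let $\Phi(0)=0$ and
$$\Phi'(u)=u\left[1+13\Big(\frac u{1-u}\Big)^3\right],\qquad\hbox{so that}\quad\Phi(u)=\frac{u^2}2+13\sum_{k\ge5}\frac{(k-3)(k-4)}{2k}u^k.$$
Define
$$Z=0.978\cdot\frac{2(1-\tau)}{\Phi'(\tau)}.\eqno(6.1)$$
Clearly $\E|\log Z|<\infty$.

We first check (3.1). By Fubini's theorem and Lemma 3.1, and since $A_k<1$ for $k\ge5$ and $d/2\ge5$,
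$$0.978\,\E\frac{\lambda(\Omega_\tau)}Z=\int_0^1\Phi'(u)\lambda(\Omega_u)du=\int\Phi(|\psi|)d\lambda\le\Big(\frac12+13W\Big)R(K),$$
where
$$W=\sum_{k\ge5}\frac{(k-3)(k-4)}{2k}A_k^5 .$$
The terms with $k=5,\dots,10$ are less than
$$0.005552,\quad0.006135,\quad0.005200,\quad0.004085,\quad0.003139,\quad0.002407,$$
and these numbers add up to $0.026518$. For $k\ge11$ put $y=k+1/2$. Then $(k-3)(k-4)/k\le y-7.5+12.6/y$ and $A_k\le e/y$, so the $k$-th term is at most
$$\frac{e^5}2\left(y^{-4}-7.5y^{-5}+12.6y^{-6}\right).$$
This function is convex for $y\ge11$. Its value at $k+1/2$ is therefore at most its integral over $[k,k+1]$, and the sum of the terms with $k\ge11$ is at most
$$\frac{e^5}2\left(\frac1{3\cdot11^3}-\frac{7.5}{4\cdot11^4}+\frac{12.6}{5\cdot11^5}\right)<0.010243.$$
Hence $W<0.036761$ and $1/2+13W<0.978$. So $Z$ is a comparison factor.

Next we compute $\E\log Z$. Put $w=\tau/(1-\tau)$. Since $\E\log\tau=-3/2$ and $\E\log(1-\tau)=-1/2$,
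$$\E\log Z=1+\log1.956-\E\log(1+13w^3).\eqno(6.2)$$
We have $\Prob(w>y)=(1+y)^{-2}$. For complex $\zeta\ne1$ outside $(-\infty,0]$, partial fractions give
$$\E\log(1+\zeta w)=\int_0^\infty\frac{\zeta\,dy}{(1+\zeta y)(1+y)^2}=\frac{\zeta^2\log\zeta}{(\zeta-1)^2}-\frac\zeta{\zeta-1},$$
with the principal logarithm. Add these expressions over the three roots of $\zeta^3=13$. With $q=13^{1/3}$, the result is
$$\E\log(1+13w^3)=\frac{195}{144}\log13-\frac{13}4+\frac{2\pi}{\sqrt3}\cdot\frac{q^2(2q+1)}{(q^2+q+1)^2}=1.67377\ldots$$
Since $1+\log1.956=1.67090\ldots$, (6.2) gives $\E\log Z<-0.0028$. The last assertion follows from Theorem 4.1. \done

The margin in Theorem 6.1 is small, but $\Lambda^*(d)$ grows faster than exponentially with the dimension.

{\bf Theorem 6.2.} {\it As $d\to\infty$,
$$\Lambda^*(d)=\left[(1+o(1))\frac{e^{\gamma-2}}4\,d\right]^{d/2}.$$}

{\bf Proof.} Apply Lemma 3.1 with $b=d/(2L)$ if $L\le d/4$, and with $b=2$ otherwise. In both cases $\lambda(\Omega_\tau)\le ZR(K)$, where
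$$Z=\left(\frac{2e^2L}d\right)^{d/2}e^{2(L-d/4)_+}.$$
So $Z$ is a comparison factor. Since $\E\log(2L)=\log4-\gamma$ and $\Prob(L>y)\le2e^{-y}$, Theorem 4.1 gives
$$\Lambda^*(d)\ge\exp(-4e^{-d/4})\left(e^{\gamma-2}d/4\right)^{d/2}.$$

For the opposite inequality take the density (5.4) with $\sigma<1$. Let $K$ be a symmetric, square integrable conventional kernel with finite second moments, and let $U,U'$ be independent with density $K$. The integral $\int(1-\cos(t\cdot y))a_0(t)\lambda(dt)$ equals $C_\sigma|y|^{2\sigma}$ for a finite constant $C_\sigma$, and $(1-\psi)^2=2(1-\psi)-(1-\psi^2)$. Hence for the kernel $h^{-d}K(x/h)$ the middle expression in (5.7) equals
$$C_\sigma J_\sigma(K)h^{2\sigma}+\frac{R(K)}{nh^d},\qquad J_\sigma(K)=2\E|U|^{2\sigma}-\E|U-U'|^{2\sigma}.$$
Its minimum over $h$ depends on $K$ and $n$ only through $R(K)J_\sigma(K)^{d/(2\sigma)}/n$. For the standard normal kernel $K_0$, the minimum is the right hand side of (5.8). Therefore (5.8) remains true in setting (C) when $\Lambda(d,\sigma)$ is multiplied by $R(K)J_\sigma(K)^{d/(2\sigma)}/[R(K_0)J_\sigma(K_0)^{d/(2\sigma)}]$. Using (5.6) and letting $\sigma\to0$, we obtain
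$$\Lambda^*(d)\le\Lambda(d,0)\frac{R(K)}{R(K_0)}e^{d[j(K)-j(K_0)]/2},\qquad j(K)=2\E\log|U|^2-\E\log|U-U'|^2.\eqno(6.3)$$

We have $j(K_0)=\E\log\chi_d^2-\log2=\log(d/2)+o(1)$. Let $K$ be uniform on the ball of radius $\sqrt d$. Then $|U|^2\le d$, and $|U-U'|^2/d\to2$ in probability. The variables $\log(|U-U'|^2/d)$ are uniformly integrable, because they are at most $\log4$ and $\Prob(|U-U'|\le y\sqrt d)\le y^d$. Thus $j(K)\le\log(d/2)+o(1)$. By Stirling's formula,
$$\left(R(K)/R(K_0)\right)^{2/d}\to2/e,\qquad\Lambda(d,0)^{2/d}\sim e^{\gamma-1}d/8 .$$
Inserting these relations in (6.3) completes the proof. \done

{\bf Remark.} The case $d=9$ appears to be delicate. A numerical evaluation of (6.3) for the kernel proportional to $(|x|^{-1}-1)_+$ gives an upper bound of about $1.006$ for $\Lambda^*(9)$. This value is not used elsewhere.

\sect{7. Sample sizes for which the sinc estimator is better}

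The inequality $\eff(f)>1$ concerns a sequence of sample sizes. We now show that the sinc estimator is also better on logarithmic average for every density, and at all large $n$ if its risk behaves regularly.

{\bf Theorem 7.1.} {\it Consider setting (A) or (B) with $d\ge9$, and put $\Lambda=\Lambda(d,0)$, or setting (C) with $d\ge10$, and put $\Lambda=1.002$. Let $f$ be a square integrable density.

(i) For every $n_0\ge1$,
$$\liminf_{n_1\to\infty}\sum_{n=n_0}^{n_1-1}[M(n)-S(n)]\log\Big(1+\frac1n\Big)\ge G(n_0)\log\Lambda-\frac{4R}{n_0},\eqno(7.1)$$
and the left hand side is positive for all sufficiently large $n_0$.

(ii) If $G$ is regularly varying at infinity with index $-\alpha<0$, then
$$\liminf_{n\to\infty}\frac{M(n)}{S(n)}\ge\Lambda^\alpha>1.$$}

{\bf Proof.} By Sections 5 and 6 there is a comparison factor $Z$ with $\Lambda_0(Z)\ge\Lambda$.

(i) For $n\le x\le n+1$, Theorem 3.1 and Lemma 2.2 give $M(n)\ge\E G(xZ)-R/n$ and $S(n)\le(x/n)G(x)\le G(x)+R/n$. Since $\sum_{n\ge n_0}n^{-2}\le2/n_0$, the sum in (7.1) is at least
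$$\E\int_{n_0}^{n_1}[G(xZ)-G(x)]\frac{dx}x-\frac{4R}{n_0}=\E\int_{n_0Z}^{n_0}G(x)\frac{dx}x-\E\int_{n_1Z}^{n_1}G(x)\frac{dx}x-\frac{4R}{n_0}.$$
By monotonicity, the first integral on the right is at least $-G(n_0)\log Z$, whether $Z<1$ or not. The second is at most $R|\log Z|$ in absolute value and tends to zero as $n_1\to\infty$. Dominated convergence gives (7.1).

If the non-decreasing function $xG(x)$ is unbounded, the right hand side of (7.1) is positive for large $n_0$. If it is bounded, then $S(n)=O(1/n)$, and by (3.4) all terms of the sum are positive for large $n_0$.

(ii) By (3.4), $R/n=o(M(n))$. So (2.3), (3.2) and Fatou's lemma give
$$\liminf\frac{M(n)}{S(n)}\ge\liminf\E\frac{G(nZ)}{G(n)}\ge\E Z^{-\alpha}\ge\Lambda^\alpha.$$
\done

The condition in (ii) holds in all three settings if, for instance, $|\varphi(t)|\sim C|t|^{-p}$ with $p>d/2$, or $-\log|\varphi(t)|\sim C|t|^p$ with $p>0$. Then $\alpha=1-d/(2p)$ and $\alpha=1$, respectively. The next result shows that some condition is necessary, and that the upper limit in (1.3) cannot be replaced by a lower limit.

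{\bf Theorem 7.2.} {\it In every dimension there is a square integrable density such that, in all three settings, $M(n)<S(n)$ for infinitely many $n$.}

{\bf Proof.} Put $r_j=4^{-j^2}$ for $j\ge1$. Given an integer $n_j\ge4^{j+1}$, let $g_j$ be $n_j^{-1/2}$ times the density of $N(0,\sigma_j^2I)$, where $\sigma_j$ is determined by $R(g_j)=r_j$. Let $K_j=N(0,2\sigma_j^2I)$, and let $g_0$ be the standard normal density. Since $\sigma_j\to0$ as $n_j\to\infty$, we can choose the $n_j$ successively so large that $n_jr_j\ge j$ and
$$\|K_j*g_i-g_i\|_2\le\sqrt{r_j}/j^2,\qquad 0\le i<j.$$
Let $f=p_0g_0+\sum_{j\ge1}g_j$, where $p_0\in[1/2,1]$ makes $f$ a density. It is square integrable. Direct calculation gives
$$R(K_j*g_j-g_j)=(1-2\cdot2^{-d/2}+3^{-d/2})r_j,\qquad R(K_j)/n_j=2^{-d/2}r_j .$$
The other components of $f$ add at most $\sqrt{r_j}/j+\sum_{i>j}\sqrt{r_i}=o(\sqrt{r_j})$ to the $L_2$ norm of the bias. Hence
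$$M(n_j)\le(1-2^{-d/2}+3^{-d/2}+o(1))r_j .$$
On the other hand, all components have positive Fourier transforms, and that of $g_j$ is at most $n_j^{-1/2}$. Therefore
$$S(n_j)\ge\int\min(a,1/n_j)\,d\lambda-R/n_j\ge(1-o(1))r_j .$$
\done

\sect{8. Bandwidth selection}

So far both estimators have been tuned with knowledge of $f$. We now show that in setting (A) the sinc estimator can do without this knowledge, while the normal kernel keeps its optimal bandwidth.

Fix $0<\eta\le1/7$. Let $\Omega^{(j)}$ be the centred ball with $\lambda(\Omega^{(j)})=(1+\eta)^j$, for $j=0,\dots,J$, where $J$ is the first index with $(1+\eta)^J\ge n$. Let $\hat\Omega$ be the smallest of these balls that maximizes
$$\int_\Omega\left(|\varphi_n(t)|^2-\frac{2+4\eta}n\right)\lambda(dt).\eqno(8.1)$$
Like the rule of Glad et al.\ (2007), this compares $|\varphi_n|^2$ with a level of order $1/n$. The level is about twice theirs, which allows for the bias of $|\varphi_n|^2$. The criterion is a slightly over-penalized form of least squares cross-validation (Stone, 1984), and the proof below follows the usual pattern for penalized projection estimators (Birg\'e and Massart, 1997). Denote the MISE of $f_n(x;K_{\hat\Omega})$ by $\tilde S(n)$.

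{\bf Lemma 8.1.} {\it For every square integrable density, with $G$ defined by setting (A),
$$\tilde S(n)\le G\left(\frac n{1+9\eta}\right)+O(n^{-1/2}).$$}

{\bf Proof.} For a symmetric set $D$ of finite measure, put
$$v_D=\lambda(D),\quad b_D=\int_Da\,d\lambda,\quad Q_D=\int_D|\varphi_n-\varphi|^2d\lambda,\quad \ell_D=\int_D\overline\varphi(\varphi_n-\varphi)\,d\lambda .$$
Then $\int_D|\varphi_n|^2d\lambda=b_D+2\ell_D+Q_D$. Let $f_D=K_D*f$. We have $\|f_D\|_2^2=b_D$ and $\|f_D\|_\infty\le\sqrt{v_Db_D}$, and $\ell_D$ is the centred sample mean of the real variables $f_D(X_i)$. Therefore
$$\E\ell_D^2\le\frac1n\int f_D^2f\,dx\le\frac{b_D\sqrt{v_DR}}n.\eqno(8.2)$$
Separating the diagonal terms in $Q_D$ gives
$$Q_D=\frac{v_D-b_D-2\ell_D}n+U_D,\qquad U_D=\frac1{n^2}\sum_{i\ne k}\left[K_D(X_i-X_k)-f_D(X_i)-f_D(X_k)+b_D\right].$$
The bracket is the degenerate part in the Hoeffding decomposition of $K_D(X_i-X_k)$, and the density of $X_1-X_2$ is bounded by $R$. Hence
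$$\E U_D^2\le\frac2{n^2}\E K_D(X_1-X_2)^2\le\frac{2Rv_D}{n^2}.\eqno(8.3)$$

Let
$$\rho=\sum_D\left[\Big(|U_D|-\frac{\eta v_D}n\Big)_++(2|\ell_D|-\eta b_D)_++\frac{b_D+2|\ell_D|}n\right],$$
where $D$ runs over $\Omega^{(0)}$ and the shells $\Omega^{(j)}\setminus\Omega^{(j-1)}$, $1\le j\le J$. We use the inequality $(|y|-c)_+\le y^2/(4c)$, noting that $\ell_D=0$ if $b_D=0$. By (8.2) and (8.3), the three terms have expectations at most
$$\frac R{2\eta n},\qquad\frac{\sqrt{v_DR}}{\eta n},\qquad\frac{2b_D}n+\frac{\sqrt{v_DR}}{n^2}.$$
Since $J=O(\log n)$, $\sum\sqrt{v_D}=O(\sqrt n)$ and $\sum b_D\le R$, we get $\E\rho=O(n^{-1/2})$. By additivity, every union $D$ of the sets above satisfies
$$Q_D\le(1+\eta)\frac{v_D}n+\rho,\qquad\left|\int_D|\varphi_n|^2d\lambda-b_D-\frac{v_D}n\right|\le\eta\Big(b_D+\frac{v_D}n\Big)+\rho.\eqno(8.4)$$

The integrated squared error of the estimator is $B(\hat\Omega)+Q_{\hat\Omega}$. Compare $\hat\Omega$ with a fixed ball $\Omega$ of the grid. If $\hat\Omega\supset\Omega$, the integral (8.1) over $D=\hat\Omega\setminus\Omega$ is non-negative. By (8.4), $(1+3\eta)v_D/n\le(1+\eta)b_D+\rho$, and hence
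$$(1+\eta)v_D/n\le b_D+\rho.$$
If $\hat\Omega\subset\Omega$, the integral over $D=\Omega\setminus\hat\Omega$ is non-positive. By (8.4), $(1-\eta)b_D\le(1+5\eta)v_D/n+\rho$, and hence
$$b_D\le(1+7\eta)v_D/n+2\rho.$$
In both cases the first inequality in (8.4), applied to $\hat\Omega$, gives
$$B(\hat\Omega)+Q_{\hat\Omega}\le B(\Omega)+(1+7\eta)\frac{\lambda(\Omega)}n+3\rho.$$

For large $n$ we have $G(n/(1+9\eta))<1$, so balls of $\lambda$-measure greater than $n$ do not affect this infimum. Any other centred ball $\Omega'$ lies in a grid ball $\Omega$ with $\lambda(\Omega)\le1+(1+\eta)\lambda(\Omega')$. Since $(1+7\eta)(1+\eta)\le1+9\eta$, taking expectations proves the lemma. \done

{\bf Theorem 8.1.} {\it Let $d\ge5$ and $f\in H^s$, where $0\le s<2$. Let $M(n)$ refer to setting (A), and put $\tilde m(n)=\min\{m:\tilde S(m)\le M(n)\}$. Then
$$\limsup_{n\to\infty}\frac n{\tilde m(n)}\ge\frac{\Lambda(d,s)}{1+9\eta}.$$
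In particular, if $d\ge9$ and $\eta=0.01$, this upper limit exceeds $1.25$ at every square integrable density.}

{\bf Proof.} Since $4/(d+4)<1/2$, Lemma 8.1 allows us to apply Theorem 4.1 with $q=1+9\eta$, $\theta=1/2$ and the comparison factor from the proof of Theorem 5.1. \done

\sect{9. Estimation of derivatives}

Glad et al.\ (2007) emphasized that the sinc estimator does particularly well for derivatives of sufficiently smooth densities. We show that for derivatives of high order, no smoothness is needed beyond the square integrability of the derivative being estimated.

Let $r\ge0$ be an integer, and let the risk be
$$\E\sum_{i_1,\dots,i_r}\int\left[\partial_{i_1}\cdots\partial_{i_r}\big(f_n(x;K)-f(x)\big)\right]^2dx .$$
Define $\eff_r(f)$ by (1.3) with this risk, in setting (A).

{\bf Theorem 9.1.} {\it For all $d\ge1$, $r\ge0$ and $0\le s<2$,
$$\inf_{f\in H^{r+s}}\eff_r(f)=\Lambda(d+2r,s).$$
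For $s=0$ the infimum exceeds one if and only if $d+2r\ge9$.}

{\bf Proof.} Put $d'=d+2r$. Replace $\lambda$ by the measure $\lambda_r(dt)=|t|^{2r}\lambda(dt)$, and replace $R$ and $R(K)$ by $\int a\,d\lambda_r$ and $\int\psi^2d\lambda_r$. By the Parseval identity, the risk is then given by (2.1). In polar coordinates, $\lambda_r$ has radial density proportional to $y^{d'-1}$. Hence Lemma 2.2 and formula (5.2) hold with $d'$ in place of $d$.

In setting (A), Lemma 3.1 was needed only for (3.5). That inequality, with $d'$ and another constant, now follows from (5.2), because $\log(1/(1-\delta))\le2\delta$ for $\delta\le1/2$. The proofs of Theorem 3.1, of (3.4), and of Theorems 4.1 and 5.1 use no other properties of the measure. In (5.4) we take $\varphi(t)=(1+|t|^2)^{-(d'+2\sigma)/4}$, which is again a characteristic function on ${\mathbb R}^d$, with density in $H^{r+s}$. \done

On the real line, therefore, the ordinary sinc estimator of $f^{(r)}$ has efficiency greater than one relative to the normal kernel at every $f\in H^r$ exactly when $r\ge4$.

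\sect{References}

Agarwal, R. and Agarwal, A. (2026). Taking band-limited maximum likelihood to high dimensions: linear memory, the parametric rate, and a self-tuning cut-off. arXiv:2611.19011.

Beckner, W. (1975). Inequalities in Fourier analysis. {\it Ann. of Math.}, {\bf 102}, 159--182.

Birg\'e, L. and Massart, P. (1997). From model selection to adaptive estimation. In {\it Festschrift for Lucien Le Cam}, 55--87. Springer, New York.

Bobkov, S.G. and Chistyakov, G.P. (2015). Entropy power inequality for the R\'enyi entropy. {\it IEEE Trans. Inform. Theory}, {\bf 61}, 708--714.

Chac\'on, J.E., Montanero, J. and Nogales, A.G. (2007). A note on kernel density estimation at a parametric rate. {\it J. Nonparametr. Stat.}, {\bf 19}, 13--21.

Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.}, {\bf 29}, 972--994.

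Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

Davis, K.B. (1975). Mean square error properties of density estimates. {\it Ann. Statist.}, {\bf 3}, 1025--1030.

Davis, K.B. (1977). Mean integrated square error properties of density estimates. {\it Ann. Statist.}, {\bf 5}, 530--535.

Dhillon, P.S., Foster, D.P., Kakade, S.M. and Ungar, L.H. (2013). A risk comparison of ordinary least squares vs ridge regression. {\it J. Mach. Learn. Res.}, {\bf 14}, 1505--1511.

Drasin, D. and Shea, D.F. (1972). P\'olya peaks and the oscillation of positive functions. {\it Proc. Amer. Math. Soc.}, {\bf 34}, 403--411.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003). Correction of density estimators that are not densities. {\it Scand. J. Statist.}, {\bf 30}, 415--427.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2007). Density estimation using the sinc kernel. Preprint Statistics No.~2/2007, Norwegian University of Science and Technology. arXiv:2605.07967.

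Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. {\it Ann. Math. Statist.}, {\bf 27}, 324--335.

Marron, J.S. and Wand, M.P. (1992). Exact mean integrated squared error. {\it Ann. Statist.}, {\bf 20}, 712--736.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. {\it Ann. Statist.}, {\bf 12}, 1285--1297.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. {\it Ann. Math. Statist.}, {\bf 34}, 480--491.

\end{document}
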